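\documentclass[onecolumn, 12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{thm}{Theorem}

\title{On the Characteristic Function, Fisher Information and Gaussian
Efficiency: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Short proofs are given for the two theorems of Tepedelenlio\u{g}lu, Banavar
and Spanias on the characteristic function and Fisher information. Their
strict inequalities are two principal minors of one $3\times 3$ covariance
matrix. The information lost by their constant modulus estimator is the
error in regressing the score on a sine and a cosine. A compactness argument
shows that this error can be made arbitrarily small only for Gaussian noise.
The asymptotic variance is never evaluated, expanded or differentiated, and
neither symmetry nor moments of the noise are needed.
\end{abstract}

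\begin{IEEEkeywords}
Characteristic function, Fisher information, score, least squares,
distributed estimation
\end{IEEEkeywords}

\section{Introduction}

Zhang \cite{zhang} used the Cram\'{e}r-Rao inequality to bound a
characteristic function in terms of Fisher information.
Tepedelenlio\u{g}lu, Banavar and Spanias \cite{tbs} showed that two of these
bounds are strict away from the origin. They applied this to a distributed
estimator with phase modulated transmissions, concluding that it can approach
full efficiency exactly when the sensing noise is Gaussian.

This note proves both results from first principles. The proof of the first
condenses the argument of \cite{tbs} into a single linear independence
statement. The larger saving is in the second. There, \cite{tbs} uses a
closed form for the asymptotic variance, L'Hospital's rule, a quoted
characterization of the Gaussian law and a monotonicity calculation. We
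replace these by least squares and Fatou's lemma. Three formulas in
\cite{tbs} need correcting, and Section \ref{sec:num} shows why. Our remarks
concern the arXiv text; the authors' later article \cite{tbsjournal} was not
consulted.

\section{The Inequalities}
\label{sec:ineq}

Let $\eta$ be a real random variable with a locally absolutely continuous
density $p$ and characteristic function
$\varphi(\omega) := E[e^{j\omega\eta}]=\varphi_R(\omega)+j\varphi_I(\omega)$.
Define the score by $s := p'/p$ where $p>0$ and $s:=0$ elsewhere, and assume
that the Fisher information
\[
I(\eta) := E[s^2(\eta)]
\]
is finite. This includes the continuously differentiable densities
of \cite{tbs}.

Since $p\ge 0$, its derivative vanishes at every zero of $p$ where it exists.
Thus $p'=sp$ almost everywhere, and $\int |p'|\le \sqrt{I(\eta)}$. The rule
for the Fourier transform of a derivative gives
\begin{equation}
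E[s(\eta)e^{j\omega\eta}] = -j\omega\varphi(\omega),
\qquad\text{and in particular}\qquad E[s(\eta)]=0.
\label{eq:fourier}
\end{equation}
Also, if $g$ is continuous with primitive $G$, then
\begin{equation}
s(\eta)=g(\eta)\ \text{a.s.}
\quad\Longrightarrow\quad
p=Ke^{G}\ \text{for a constant } K>0,
\label{eq:integrate}
\end{equation}
because $(pe^{-G})'=(s-g)pe^{-G}=0$ almost everywhere.

The following theorem contains \cite[Theorem 1]{tbs}, with the misprinted
$\varphi_R(\omega)$ in the inner brackets restored to $\varphi_R(2\omega)$.
The observation that a sinusoidal score is incompatible with integrability
comes from \cite{tbs}. Identity (\ref{eq:fourier}) is used in
\cite[Proposition 1]{bd} to prove a related non-strict bound on $|\varphi|$.

\begin{thm}
\label{thm:ineq}
For $\omega\neq0$, the covariance matrix $\mathbf{M}$ of
$(s(\eta),\cos\omega\eta,\sin\omega\eta)$ is positive definite.
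Consequently, for all real $\omega$,
\begin{align}
\omega^2\varphi_I^2(\omega) &\le I(\eta)\left[\tfrac12[1+\varphi_R(2\omega)]
-\varphi_R^2(\omega)\right], \label{eq:ineq1}\\
\omega^2\varphi_R^2(\omega) &\le I(\eta)\left[\tfrac12[1-\varphi_R(2\omega)]
-\varphi_I^2(\omega)\right], \label{eq:ineq2}
\end{align}
and each is an equality if and only if $\omega=0$.
\end{thm}

\begin{IEEEproof}
Let $\omega\ne0$. If $\mathbf{M}$ is singular, some nontrivial combination of
the three variables is almost surely constant. It must involve $s(\eta)$,
since a nonconstant sinusoid takes each value only on a countable set. So
$s(\eta)=a+b\cos\omega\eta+c\sin\omega\eta$ almost surely, and
(\ref{eq:integrate}) gives $\log p(x)=ax+O(1)$. Then $p$ is bounded away from
zero on a half-line, which is impossible. Hence $\mathbf{M}$ is positive
definite. By (\ref{eq:fourier}),
\[
\mathbf{M}=\begin{bmatrix}
I(\eta) & \omega\varphi_I(\omega) & -\omega\varphi_R(\omega)\\
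\omega\varphi_I(\omega) & v_c & v_{cs}\\
-\omega\varphi_R(\omega) & v_{cs} & v_s
\end{bmatrix},
\]
where $v_{cs}:=\text{cov}[\cos\omega\eta,\sin\omega\eta]$, and
$v_c:=\text{var}[\cos\omega\eta]$ and $v_s:=\text{var}[\sin\omega\eta]$ are
the brackets in (\ref{eq:ineq1}) and (\ref{eq:ineq2}). The two $2\times2$
principal minors containing $I(\eta)$ are positive, which is the strict form
of both inequalities. At $\omega=0$, all four sides vanish.
\end{IEEEproof}

\section{Application to Distributed Estimation}
\label{sec:app}

In the network of \cite{tbs}, sensor $l$ measures $x_l=\theta+\eta_l$, where
$\theta\in[0,\theta_R]$ is unknown and $\eta_1,\dots,\eta_L$ are independent
copies of $\eta$. The fusion center sees only
\[
y_L=\sqrt{\rho}\sum_{l=1}^{L}e^{j\omega x_l}+\nu .
\]
Here $\rho>0$ is the power per sensor,
$\nu\sim\mathcal{CN}(0,\sigma_\nu^2)$ is independent channel noise, and the
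designer chooses $\omega\in(0,\Omega]$, with $\Omega:=2\pi/\theta_R$. The
benchmark is $1/I(\eta)$, the Cram\'{e}r-Rao bound for an observer who has
every $x_l$, normalized by the number of sensors.

\subsection{The Estimator}

Regard $y_L/L$ as a vector $\mathbf{z}_L\in\mathbb{R}^2$. Let
$\bar{\mathbf{z}}(\theta)$ be its mean, and let $\boldsymbol{\Sigma}(\theta)$
be the limiting covariance of
$\sqrt{L}\,[\mathbf{z}_L-\bar{\mathbf{z}}(\theta)]$. The estimator of
\cite{tbs} fits $\bar{\mathbf{z}}(\theta)$ to $\mathbf{z}_L$ by least squares
with weight $\boldsymbol{\Sigma}^{-1}(\theta)$. As in \cite[(12)]{tbs}, its
performance is measured by the standard asymptotic variance
\begin{equation}
\text{AsV}(\omega):=\left[\bar{\mathbf{z}}'(\theta)^T
\boldsymbol{\Sigma}^{-1}(\theta)\,\bar{\mathbf{z}}'(\theta)\right]^{-1},
\label{eq:asv}
\end{equation}
which is infinite when $\bar{\mathbf{z}}'(\theta)=\mathbf{0}$.

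Put $\mathbf{Y}:=[\cos\omega\eta\ \ \sin\omega\eta]^T$ and
$\mathbf{d}:=E[s(\eta)\mathbf{Y}]$. The covariance matrix $\mathbf{C}$ of
$\mathbf{Y}$ is a diagonal block of $\mathbf{M}$, so it is positive definite.
Let $\mathbf{R}$ be the rotation through $\omega\theta$. The contribution of
$\nu$ vanishes in the limit, so
$\boldsymbol{\Sigma}=\rho\,\mathbf{R}\mathbf{C}\mathbf{R}^T$. In complex
notation the mean is $\sqrt\rho\,e^{j\omega\theta}\varphi(\omega)$, so
(\ref{eq:fourier}) gives
$\bar{\mathbf{z}}'=-\sqrt{\rho}\,\mathbf{R}\mathbf{d}$. Therefore
$1/\text{AsV}(\omega)=\mathbf{d}^T\mathbf{C}^{-1}\mathbf{d}$. On the other
hand,
\[
\text{var}[s(\eta)-\mathbf{b}^T\mathbf{Y}]
=I(\eta)-2\mathbf{b}^T\mathbf{d}+\mathbf{b}^T\mathbf{C}\mathbf{b}
\]
has minimum $I(\eta)-\mathbf{d}^T\mathbf{C}^{-1}\mathbf{d}$ over
$\mathbf{b}\in\mathbb{R}^2$. Hence the information loss is a regression error:
\begin{equation}
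\Delta(\omega):=I(\eta)-\frac{1}{\text{AsV}(\omega)}
=\min_{a,b,c}E\left[\big(s(\eta)-a-b\cos\omega\eta-c\sin\omega\eta\big)^2\right].
\label{eq:loss}
\end{equation}
Projection formulas of this kind are classical for moment estimators. For the
empirical characteristic function, see \cite[Lemma 6.2]{zab1}, where the
formula is used to recover the many-frequency efficiency result of \cite{fm}.

\subsection{Asymptotic Efficiency}

We now prove \cite[Theorem 2]{tbs}. The idea is to choose a basis for the
regression that survives at $\omega=0$, so that all frequencies can be
treated at once on a compact interval.

\begin{thm}
\label{thm:eff}
The equality
\begin{equation}
\inf_{\omega\in(0,\Omega]}\text{AsV}(\omega)=\frac{1}{I(\eta)}
\label{eq:eff}
\end{equation}
holds if and only if $\eta$ is Gaussian.
\end{thm}

\begin{IEEEproof}
By (\ref{eq:loss}), equality (\ref{eq:eff}) means that
$\inf_\omega\Delta(\omega)=0$. The functions
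\[
u_\omega(x):=\frac{\sin\omega x}{\omega},\qquad
q_\omega(x):=\frac{1-\cos\omega x}{\omega^2}
\]
extend continuously to $\omega=0$, with $u_0(x)=x$ and $q_0(x)=x^2/2$. For
$\omega\in[0,\Omega]$ and $\mathbf{a}\in\mathbb{R}^4$, define
\[
F(\omega,\mathbf{a}):=E\left[\big(a_0s(\eta)+a_1+a_2u_\omega(\eta)
+a_3q_\omega(\eta)\big)^2\right]\in[0,\infty].
\]
For $\omega>0$, (\ref{eq:loss}) says that $\Delta(\omega)$ is the minimum of
$F(\omega,\mathbf{a})$ subject to $a_0=1$.

If $\eta\sim\mathcal{N}(\mu,\sigma^2)$, then $s(x)=(\mu-x)/\sigma^2$. Hence
$\Delta(\omega)\le\sigma^{-4}E[(u_\omega(\eta)-\eta)^2]$, which tends to zero
as $\omega\to0$ by dominated convergence, since $|u_\omega(x)|\le|x|$.

If $\eta$ is not Gaussian, then $F(\omega,\mathbf{a})>0$ for all
$\mathbf{a}\neq\mathbf{0}$. For $\omega>0$ this is Theorem \ref{thm:ineq}.
For $\omega=0$, suppose that $F(0,\mathbf{a})=0$. Then $a_0\neq0$, as a
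nonzero polynomial has finitely many roots. So (\ref{eq:integrate}) shows
that $\log p$ is a polynomial of degree at most three. Integrability forces
it to be a concave quadratic, making $\eta$ Gaussian, a contradiction.

By Fatou's lemma $F$ is lower semicontinuous, so it attains a minimum $m>0$
on the compact set $[0,\Omega]\times\{\|\mathbf{a}\|=1\}$. By homogeneity,
$F(\omega,\mathbf{a})\ge m\|\mathbf{a}\|^2\ge m$ whenever $a_0=1$. Thus
$\Delta(\omega)\ge m$ throughout $(0,\Omega]$, and (\ref{eq:eff}) fails.
\end{IEEEproof}

The compactness step is the familiar one used to compare norms in finite
dimensions. Its use across $\omega=0$ is the ingredient that we have not
found in earlier work on this problem. It removes the need to know
$\lim_{\omega\to0}\text{AsV}(\omega)$. That limit is taken to be the noise
variance in \cite{tbs}, but for skewed noise the narrow-band limit also
involves the third and fourth moments; see \cite[Sec.~4.2]{zab2}.

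\subsection{Quantifying Relative Efficiency}

By (\ref{eq:loss}), the relative efficiency introduced in \cite{tbs} is
\[
\mathcal{E}(\eta):=\Big[I(\eta)\inf_{\omega\in(0,\Omega]}
\text{AsV}(\omega)\Big]^{-1}
=1-\frac{1}{I(\eta)}\inf_{\omega\in(0,\Omega]}\Delta(\omega).
\]
It is therefore the supremum of the fraction of the variance of the score
that one sinusoid of admissible frequency can explain. For symmetric noise,
$\varphi_I=0$ and $v_{cs}=0$, so that
\begin{equation}
\text{AsV}(\omega)=\frac{1-\varphi(2\omega)}{2\omega^2\varphi^2(\omega)}.
\label{eq:sym}
\end{equation}
For Laplace noise of unit variance, $I(\eta)=2$ and (\ref{eq:sym}) equals
$(1+\omega^2/2)^2/(1+2\omega^2)$, with minimum $3/4$ at $\omega=1$. If
$\Omega\ge1$, this gives $\mathcal{E}(\eta)=2/3$, as in \cite{tbs}.

\section{Numerical Results}
\label{sec:num}

The following evaluations are not used in the proofs. They show that the
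three places where we depart from the printed formulas of \cite{tbs} are
necessary corrections, so that neither theorem has been weakened.

First, let $\eta\sim\mathcal{N}(0,1)$ and $\omega=1$. The left side of
(\ref{eq:ineq2}) is $e^{-1}\approx0.368$ and the right side is
$(1-e^{-2})/2\approx0.432$. With $\varphi_R(\omega)$ in place of
$\varphi_R(2\omega)$, as printed in \cite[(3)]{tbs}, the right side would be
$(1-e^{-1/2})/2\approx0.197$ and the inequality would be false. The
variances $v_c$ and $v_s$ appear correctly later in \cite{tbs}.

Second, for the same noise, (\ref{eq:sym}) gives
$\text{AsV}(\omega)=\sinh(\omega^2)/\omega^2$, whose infimum is
$1=1/I(\eta)$. The closed form \cite[(13)]{tbs} is twice this, and would
contradict (\ref{eq:eff}). We have therefore worked from the defining
expression (\ref{eq:asv}).

Third, the entries of $\boldsymbol{\Sigma}$ listed in \cite{tbs} omit
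$v_{cs}$. This is harmless for symmetric noise, but in general it replaces
$\mathbf{d}^T\mathbf{C}^{-1}\mathbf{d}$ by
\[
D(\omega):=\omega^2\left[\frac{\varphi_I^2(\omega)}{v_c}
+\frac{\varphi_R^2(\omega)}{v_s}\right].
\]
Adding (\ref{eq:ineq1}) and (\ref{eq:ineq2}), after division by $v_c$ and
$v_s$, gives only $D(\omega)<2I(\eta)$, and $D$ can indeed exceed $I(\eta)$.
For $\eta\sim\mathcal{N}(\pi/4,1)$ we have $D(1)=2/(e-1)\approx1.16$, while
$I(\eta)=1$. To obtain an example with zero mean, mix in
$\mathcal{N}(-(1-\epsilon)\pi/(4\epsilon),1)$ with a small weight $\epsilon$.
This changes $\varphi$ by at most $2\epsilon$, and keeps $I(\eta)\le1$ by
convexity of Fisher information. So omitting $v_{cs}$ can produce a
``variance'' below the Cram\'{e}r-Rao bound. Theorem \ref{thm:eff} uses the
full covariance and covers asymmetric noise.

\section{Conclusions}

Both theorems of \cite{tbs} follow from asking when the score lies in the
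span of $1$, $u_\omega$ and $q_\omega$. For $\omega>0$ it never does, which
gives the strict inequalities. For $\omega=0$ it does only when the noise is
Gaussian. For every other density with finite Fisher information, compactness
turns this linear independence into a loss that is bounded away from zero
over all admissible frequencies.

\end{document}
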